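# Levitin–Polyak well-posedness for augmented convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex vector optimization problem with $m$ variables, $p$ criteria and a nonempty bounded efficient set need not be Levitin–Polyak (LP) well-posed. This paper asks whether the defect is removed by the standard augmentation, which adds $t$ times a fixed positive combination of the criteria to each criterion. For every closed, convex, pointed ordering cone with nonempty interior, the answer depends only on $\kappa=\min\{m-1,p-2\}$. If $p\le4$ or $m\le3$, the augmented problem is LP well-posed for almost every $t>0$. If $p\ge5$ and $m\ge4$, there is an unconstrained problem for which it is LP well-posed for no $t\ge0$. More precisely, no $t>0$ is exceptional when $\kappa\le0$. When $\kappa\ge1$, a set of positive parameters consists of exceptional values for some such problem if and only if it is a countable union of images of bounded subsets of $\mathbb R^\kappa$ under Hölder maps of exponent two. For semialgebraic data, only finitely many parameters are exceptional. For a polyhedral cone with $p\ge5$ and $m\ge4$, the failure can persist for all weights in the combination. In contrast, for fixed weights and fixed $t>0$, almost every direction of augmentation gives an LP well-posed problem in all dimensions.

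**Keywords** Levitin–Polyak well-posedness · Convex vector optimization · Proper efficiency · Dilating cone · Morse–Sard theorem

**Mathematics Subject Classification** 49K40 · 90C25 · 90C29

## 1 Introduction

Well-posedness connects the approximate solutions produced by a numerical method with exact solutions. The notion of Tykhonov [21] asks for the convergence of feasible minimizing sequences. That of Levitin and Polyak [12] also admits sequences which only approach the feasible set. The scalar theory is presented in [3].

Huang and Yang [7,8] studied LP well-posedness of vector problems in terms of weakly efficient solutions. Lalitha and Chatterjee [11] required the limits of minimizing sequences to be efficient. For continuous quasiconvex problems satisfying certain boundedness conditions, they proved that their notion is equivalent to the compactness of the efficient set. This is a real restriction. An example of Arrow, Barankin and Blackwell [1] shows that the efficient set of a convex problem with three criteria need not be closed, and Zaslavski [24] showed that nonclosed sets of minimal values are dense in a class of continuous problems.

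Known generic results for well-posedness concern one solution or one scalarization at a time. Rocca [19] proved that a Baire generic cone-convex problem is well-posed, in a pointwise sense, at some efficient point. Klemenc and Scagliotti [10] proved that, for almost every weight vector, all minimizing sequences of the weighted sum have the same limiting objective vector. The notion in [11] involves all efficient solutions together. It can be enforced by adding a strictly convex term to the objective, but the new solutions need not be efficient for the original problem.

There is a standard modification whose solutions do remain efficient. It replaces the criteria $f_i$ by
$$f_i+\frac tp\,(f_1+\dots+f_p),\qquad t>0 .$$
This bounds the trade-offs between the criteria, as in the work of Wierzbicki [23] and Kaliszewski [9], and amounts to dilating the ordering cone in the sense of Henig [6]. It is therefore natural to ask whether the augmented problem is LP well-posed, at least for a suitable $t$. To our knowledge, this question has not been considered.

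In this paper, we answer it for convex problems with a nonempty bounded efficient set and an arbitrary closed, convex, pointed ordering cone with nonempty interior. Almost every $t>0$ works if there are at most four criteria or at most three variables. With five criteria and four variables, every $t$ may fail. We also determine, up to inclusion, all possible sets of exceptional parameters. Their largest possible Hausdorff dimension is $1/2$ when $\min\{m-1,p-2\}=1$ and $1$ when this minimum equals $2$, although they have Lebesgue measure zero in both cases.

The threshold comes from a Morse–Sard phenomenon. The closest earlier work we know is in convex geometry. Ewald, Larman and Rogers [5] bounded the set of directions of segments on the boundary of a convex body. Pavlica and Zajíček [18] related these directions, for bodies in $\mathbb R^n$, to tangent hyperplanes of differences of convex functions of $n-2$ variables. Morse–Sard theorems for such functions of one and two variables appear in [16,17]. Our counterexamples rest on Whitney's idea [22] of a function with an interval of critical values. The new ingredients are a monotonicity inequality for the parameter, which applies in both the decision space and the objective space, and a construction that turns critical values into nonclosed efficient sets for any cone.

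Section 2 contains the preliminaries. In Sect. 3, we bound the set of exceptional parameters. In Sect. 4, we show that the bound is exact. Section 5 examines the effect of varying the weights and the direction of the augmentation, and Sect. 6 concludes the paper.

## 2 Preliminaries

Let $C\subseteq\mathbb R^p$ be a closed, convex, pointed cone with nonempty interior, and let $C^*$ be its positive dual cone. For $y_1,y_2\in\mathbb R^p$, we write $y_1\le y_2$ if $y_2-y_1\in C$. A *convex body* is a compact convex set with nonempty interior. The support function of $Q$ is denoted by $\sigma_Q$, and the $s$-dimensional Hausdorff measure by $\mathcal H^s$.

For $f:\mathbb R^m\to\mathbb R^p$ and a nonempty set $S\subseteq\mathbb R^m$, consider
$$\text{(P)}\qquad \min_{x\in S}f(x).$$
A point $x\in S$ is *efficient* if no $u\in S$ satisfies $f(x)-f(u)\in C\setminus\{0\}$. It is *weakly efficient* if no $u\in S$ satisfies $f(x)-f(u)\in\operatorname{int}C$. The corresponding sets are $\operatorname{Eff}(f,S)$ and $\operatorname{WEff}(f,S)$, and $\operatorname{Min}f(S):=f(\operatorname{Eff}(f,S))$.

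**Definition 2.1** [11] A sequence $\{x_n\}$ in $\mathbb R^m$ is *LP minimizing* if $d(x_n,S)\to0$ and $d(f(x_n),\operatorname{Min}f(S))\to0$. Problem (P) is *LP well-posed* if each such sequence has a subsequence converging to a point of $\operatorname{Eff}(f,S)$.

Every sequence of efficient points is LP minimizing, so an LP well-posed problem has a closed efficient set [11, Lemma 4.2].

The map $f$ is *$C$-convex* if $f(\mu x+(1-\mu)u)\le\mu f(x)+(1-\mu)f(u)$ for all $x,u\in\mathbb R^m$ and $\mu\in[0,1]$. We work with the following assumption.

**(A)** $S$ is closed and convex, $f$ is $C$-convex, and $\operatorname{Eff}(f,S)$ is nonempty and bounded.

The last condition holds automatically when the first two hold and $S$ is compact. Under (A), $f$ is continuous, $\operatorname{WEff}(f,S)$ is closed and $f(S)+C$ is convex. Moreover, every weakly efficient point minimizes $\langle\ell,f\rangle$ on $S$ for some $\ell\in C^*\setminus\{0\}$ (see [13]).

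Fix a *direction* $e\in\operatorname{int}C$ and *weights* $\xi\in\operatorname{int}C^*$ with $\langle\xi,e\rangle=1$. For $t\ge0$, the *augmented problem* is
$$(\mathrm P_t)\qquad \min_{x\in S}f_t(x),\qquad f_t:=f+t\langle\xi,f\rangle e .$$
The formula in Sect. 1 corresponds to $C=\mathbb R^p_+$, $e=(1,\dots,1)$ and $\xi=e/p$. We put
$$T(f,S):=\{t>0:(\mathrm P_t)\text{ is not LP well-posed}\},\qquad \kappa:=\min\{m-1,p-2\},$$
and $B:=\{\ell\in C^*:\langle\ell,e\rangle=1\}$. The set $B$ is a compact base of $C^*$ containing $\xi$ in its relative interior. We call $T(f,S)$ the *exceptional set*.

The first assertion of the next lemma is a variant of [11, Theorem 4.3].

**Lemma 2.1** If (P) satisfies (A), then

(i) (P) is LP well-posed if and only if $\operatorname{Eff}(f,S)$ is closed;

(ii) $Y_r:=\{y\in f(S)+C:\langle\xi,y\rangle=r\}$ is compact for every $r\in\mathbb R$;

(iii) for every $t\ge0$, $(\mathrm P_t)$ satisfies (A) and $\operatorname{Eff}(f_t,S)\subseteq\operatorname{Eff}(f,S)$.

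*Proof* We first claim that any sequence with $d(x_n,S)\to0$ and $f(x_n)\le\alpha$, for a fixed $\alpha\in\mathbb R^p$, is bounded. Suppose not, and take an efficient point $\bar x$. Along a subsequence, $\|x_n\|\to\infty$ and $(x_n-\bar x)/\|x_n-\bar x\|\to v$. For $\mu>0$, put $\mu_n=\mu/\|x_n-\bar x\|$. For large $n$,
$$f((1-\mu_n)\bar x+\mu_nx_n)\le(1-\mu_n)f(\bar x)+\mu_n\alpha .$$
In the limit, $\bar x+\mu v\in S$ and $f(\bar x+\mu v)\le f(\bar x)$. Thus the efficient set contains a ray, contrary to (A).

(i) If $\operatorname{Eff}(f,S)$ is closed, then $\operatorname{Min}f(S)$ is compact. The values of an LP minimizing sequence are then bounded, and hence majorized by some $\alpha$. By the claim, the sequence has a cluster point $x\in S$, and $f(x)\in\operatorname{Min}f(S)$. The converse was noted above.

(ii) For $x\in S$, the set $\{u\in S:f(u)\le f(x)\}$ is compact by the claim. A minimizer of $\langle\xi,f\rangle$ on this set is efficient. Hence $f(S)+C=f(K)+C$, where $K$ is the compact closure of $\operatorname{Eff}(f,S)$. The assertion follows because $\xi\in\operatorname{int}C^*$.

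(iii) Clearly $f_t$ is $C$-convex. The map $y\mapsto y+t\langle\xi,y\rangle e$ sends $C\setminus\{0\}$ into itself, which gives the inclusion. By the proof of (ii), $\langle\xi,f\rangle$ attains its minimum on $S$. Each minimizer is efficient for $(\mathrm P_t)$, since $\langle\xi,f_t\rangle=(1+t)\langle\xi,f\rangle$. □

The following example is of the type given in [1].

*Example 2.1* Let $C=\mathbb R^3_+$, let $f$ be the identity, and let $S$ be the convex hull of the point $(1,0,-1)$ and the disc $\{(x_1,x_2,0):(x_1-1)^2+(x_2-1)^2\le1\}$. The points $(1-\sin\alpha,1-\cos\alpha,0)$ with $0<\alpha<\pi/2$ are efficient. Their limit $(1,0,0)$ is not, so (P) is not LP well-posed.

We now introduce the families of sets which describe $T(f,S)$.

**Definition 2.2** Let $k\ge1$. A *quadratic chart* of $E\subseteq\mathbb R$ in $\mathbb R^k$ is a bounded map $w:E\to\mathbb R^k$ such that
$$|t-t'|\le\|w(t)-w(t')\|^2\qquad\text{for all }t,t'\in E .$$
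The family $\mathcal N_k$ consists of all countable unions of sets having a quadratic chart in $\mathbb R^k$.

Thus $E$ has a quadratic chart exactly when it is the image of a bounded subset of $\mathbb R^k$ under a Hölder map of exponent two. The family $\mathcal N_k$ is stable under subsets, translations and countable unions, and $\mathcal N_k\subseteq\mathcal N_{k+1}$.

The next lemma uses Minty's parametrization of monotone sets [14].

**Lemma 2.2** If there exist $c>0$ and maps $u,v:E\to\mathbb R^k$ such that
$$c\,|t-t'|\le\langle u_t-u_{t'},v_t-v_{t'}\rangle\qquad\text{for all }t,t'\in E,$$
then $E\in\mathcal N_k$.

*Proof* Put $w(t)=(u_t+v_t)/(2\sqrt c)$. Since $4\langle a,b\rangle\le\|a+b\|^2$, the map $w$ is a quadratic chart of each set $\{t\in E:\|w(t)\|\le n\}$. □

The following two lemmas are forms of classical facts about critical values (see [2,15,22]). We include their proofs.

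**Lemma 2.3** Every member of $\mathcal N_k$ is contained in a countable union of compact sets of zero $\mathcal H^{k/2}$-measure.

*Proof* Let $w$ be a quadratic chart of $E$. Its inverse extends to a map $\tau$ on the compact set $K=\overline{w(E)}$ with $|\tau(u)-\tau(v)|\le\|u-v\|^2$. It suffices to show that $\mathcal H^{k/2}(\tau(K))=0$.

Fix $N\in\mathbb N$. Take a grid of closed cubes of side $\delta$, and divide each cube into $N^k$ equal closed subcubes. The cubes meeting $K$ lie in the closed $\sqrt k\delta$-neighbourhood $K_\delta$ of $K$. Call a cube *full* if all its subcubes meet $K$.

Two points of $K$ in a full cube are joined by a chain in $K$ with at most $N$ steps, each of length at most $2\sqrt k\delta/N$. Hence the part of $K$ in that cube has an image of diameter at most $4k\delta^2/N$. There are at most $\delta^{-k}\operatorname{vol}(K_\delta)$ full cubes.

Every other cube meeting $K$ has a subcube contained in $K_\delta\setminus K$. There are thus at most $N^k\delta^{-k}\operatorname{vol}(K_\delta\setminus K)$ such cubes, and each gives an image of diameter at most $k\delta^2$.

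The sum of the $(k/2)$-th powers of all these diameters is at most
$$(4k/N)^{k/2}\operatorname{vol}(K_\delta)+k^{k/2}N^k\operatorname{vol}(K_\delta\setminus K).$$
Let $\delta\to0$ and then $N\to\infty$. □

**Lemma 2.4** For $k\in\{1,2\}$, the family $\mathcal N_k$ contains a subset of $]0,\infty[$ of Hausdorff dimension $k/2$. For $k\ge3$, the interval $[0,1]$ has a quadratic chart in $\mathbb R^k$, and so $\mathcal N_k$ contains every subset of $\mathbb R$.

*Proof* Let $\beta>4$ and $\beta\ge2^k$. Let $E_\beta$ be the set of sums $\sum_{j\ge1}i_j\beta^{-j}$ with digits $i_j\in\{0,\dots,2^k-1\}$. Put $\rho=\beta^{-1/2}<1/2$, and let $v$ be a bijection from the digits onto $\{0,1\}^k$. Choose one expansion of each $t\in E_\beta$ and set $w(t)=\sum_j\rho^jv(i_j)$. If the expansions of $t$ and $t'$ first differ at place $j$, then
$$|t-t'|\le\beta\rho^{2j},\qquad \|w(t)-w(t')\|\ge\frac{1-2\rho}{1-\rho}\,\rho^j .$$
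Hence a multiple of $w$ is a quadratic chart.

For $k\le2$, the self-similar Cantor set $E_\beta$ has dimension $k\log2/\log\beta$. The union of the sets $1+E_{4+1/n}$ therefore has dimension $k/2$. For $k=3$ and $\beta=8$, we have $E_\beta=[0,1]$. □

## 3 LP well-posedness of the augmented problem

Throughout this section, (P) satisfies (A). Huang and Yang [7,8] work with the weakly efficient set, which in our setting is always closed. We shall bound the set of parameters for which this set differs from the efficient set.

**Definition 3.1** A number $t>0$ is *critical* if there exist $\ell\in B$ and $a,b\in S$ such that, with $\lambda:=\ell+t\xi$ and $d:=f(b)-f(a)$,

(i) both $a$ and $b$ minimize $\langle\lambda,f\rangle$ on $S$;

(ii) $d+t\langle\xi,d\rangle e\in C\setminus\{0\}$.

We call $(\ell,a,b)$ a *critical triple* for $t$.

**Lemma 3.1** Let $t>0$.

(i) If $b\in\operatorname{WEff}(f_t,S)\setminus\operatorname{Eff}(f_t,S)$, then $t$ has a critical triple $(\ell,a,b)$. In particular, every element of $T(f,S)$ is critical.

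(ii) For every critical triple, $\langle\lambda,d\rangle=0<\langle\xi,d\rangle$, and $f$ is affine on $[a,b]$.

*Proof* (i) The point $b$ minimizes $\langle\ell,f_t\rangle=\langle\ell+t\xi,f\rangle$ on $S$ for some $\ell\in B$. There is $a\in S$ with $f_t(b)-f_t(a)\in C\setminus\{0\}$, and then $a$ is also a minimizer. Thus, if $t$ is not critical, $\operatorname{Eff}(f_t,S)$ equals the closed set $\operatorname{WEff}(f_t,S)$. In that case $(\mathrm P_t)$ is LP well-posed by Lemma 2.1.

(ii) The equality follows from Definition 3.1(i). Applying $\xi$ to Definition 3.1(ii) gives $(1+t)\langle\xi,d\rangle>0$. For $\mu\in[0,1]$, the vector
$$(1-\mu)f(a)+\mu f(b)-f((1-\mu)a+\mu b)$$
belongs to $C$, and its inner product with $\lambda$ is nonpositive. As $\lambda\in\operatorname{int}C^*$, this vector is zero. □

For each critical $t$, choose a critical triple, and denote the associated objects by $\ell_t,a_t,b_t,\lambda_t,d_t$. The next inequality is the basis of all the results in this section.

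**Lemma 3.2** For each critical $t$, let $x_t$ be any point of $]a_t,b_t[$, and put $\delta_t:=\langle\xi,f(x_t)-f(a_t)\rangle>0$. Then, for all critical $t$ and $t'$,
$$\langle\lambda_{t'},f(x_t)-f(x_{t'})\rangle\ge\delta_t\max\{t'-t,0\}.\tag{1}$$

*Proof* By Lemma 3.1(ii), $x_{t'}$ minimizes $\langle\lambda_{t'},f\rangle$ on $S$. This settles the case $t'\le t$.

Let $t'>t$. Since $\ell_{t'}\in B$, we have
$$\langle\lambda_{t'},d_t\rangle=\big\langle\ell_{t'},d_t+t\langle\xi,d_t\rangle e\big\rangle+(t'-t)\langle\xi,d_t\rangle\ge(t'-t)\langle\xi,d_t\rangle .$$
Now $f(x_t)-f(a_t)$ is a positive multiple of $d_t$, so
$$\langle\lambda_{t'},f(x_t)-f(a_t)\rangle\ge(t'-t)\delta_t .$$
Adding $\langle\lambda_{t'},f(a_t)-f(x_{t'})\rangle\ge0$ gives (1). □

We first dispose of the lowest dimensions. The case of two criteria is well known.

**Theorem 3.1** If (P) satisfies (A) and $\kappa\le0$, then $(\mathrm P_t)$ is LP well-posed for every $t>0$.

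*Proof* Suppose that efficient points $x_n$ of $(\mathrm P_t)$ converge to a point $b$ which is not efficient. Then $b$ is weakly efficient, so $p\ge2$, and Lemma 3.1 gives a critical triple $(\ell,a,b)$.

*Case 1:* $m=1$. By symmetry, assume $a<b$. On $[a,b]$, the map $f_t$ is affine with slope $c\in C\setminus\{0\}$. By convexity, $f_t(x)\ge f_t(a)+(x-a)c$ for all $x>a$. Hence no $x>a$ is efficient, which contradicts $x_n\to b$.

*Case 2:* $p=2$. In suitable coordinates, $C=\mathbb R^2_+$ and $f_t=(g_1,g_2)$, with $g_1(a)=g_1(b)$ and $g_2(a)<g_2(b)$. For large $n$ we have $g_2(a)<g_2(x_n)$, and so $g_1(x_n)<g_1(a)$ by the efficiency of $x_n$. Points of $]a,x_n]$ near $a$ then improve strictly on $b$ in both criteria. This contradicts the weak efficiency of $b$.

Thus $\operatorname{Eff}(f_t,S)$ is closed, and Lemma 2.1 applies. □

**Theorem 3.2** If (P) satisfies (A) and $\kappa\ge1$, then the set of critical parameters belongs to $\mathcal N_\kappa$. In particular, $T(f,S)\in\mathcal N_\kappa$.

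*Proof* We show that this set belongs to both $\mathcal N_{m-1}$ and $\mathcal N_{p-2}$.

*Step 1: the decision space.* Since $a_t\ne b_t$, we can choose $x_t\in]a_t,b_t[$ so that one of its coordinates, say the $i$-th, is a rational number $r$. Choose $n\in\mathbb N$ with $\delta_t\ge1/n$ and $n\xi-\lambda_t\in C^*$. There are countably many triples $(i,r,n)$, so it suffices to consider the set $E$ of parameters sharing one triple.

For $t\in E$, let $v_t$ be a subgradient at $x_t$ of the finite convex function $\langle n\xi-\lambda_t,f\rangle$. For $t,t'\in E$, the subgradient inequality reads
$$n\langle\xi,f(x_{t'})-f(x_t)\rangle-\langle v_t,x_{t'}-x_t\rangle\ge\langle\lambda_t,f(x_{t'})-f(x_t)\rangle .$$
Interchange $t$ and $t'$ and add the two inequalities. The terms containing $\xi$ cancel, and (1) yields
$$\langle v_t-v_{t'},x_t-x_{t'}\rangle\ge|t-t'|/n .$$
The $i$-th coordinate of $x_t-x_{t'}$ is zero. After deleting this coordinate, Lemma 2.2 gives $E\in\mathcal N_{m-1}$.

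*Step 2: the objective space.* Since $\langle\xi,d_t\rangle>0$, we can instead choose $x_t\in]a_t,b_t[$ so that $r=\langle\xi,f(x_t)\rangle$ is rational. Let $z_1,\dots,z_{p-1}$ be a basis of $\xi^\perp$. By Lemma 3.1(ii), the nonzero vector $\lambda_t$ is not a multiple of $\xi$. Hence $\langle\lambda_t,z_i\rangle\ne0$ for some $i$. Choose $n\in\mathbb N$ with $\delta_t\ge1/n$ and $|\langle\lambda_t,z_i\rangle|\le n$.

It suffices to consider a set $E$ on which $r$, $i$, $n$ and the sign of $\langle\lambda_t,z_i\rangle$ are constant. For $t\in E$, write
$$\nu_t=\frac{\lambda_t}{|\langle\lambda_t,z_i\rangle|},\qquad f(x_t)=re+\sum_ju_{t,j}z_j,\qquad v_{t,j}=-\langle\nu_t,z_j\rangle .$$
Divide (1) by $|\langle\lambda_{t'},z_i\rangle|$, interchange $t$ and $t'$, and add. We obtain
$$\frac{|t-t'|}{n^2}\le\langle\nu_{t'}-\nu_t,f(x_t)-f(x_{t'})\rangle=\sum_{j=1}^{p-1}(v_{t,j}-v_{t',j})(u_{t,j}-u_{t',j}).$$
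The term with $j=i$ vanishes, because $v_{t,i}$ is constant on $E$. Lemma 2.2 gives $E\in\mathcal N_{p-2}$. □

Together with Lemma 2.3, these theorems give the following result.

**Corollary 3.1** If (P) satisfies (A), and $p\le4$ or $m\le3$, then $T(f,S)$ is meagre and has Lebesgue measure zero. If $\kappa=1$, then $\mathcal H^{1/2}(T(f,S))=0$.

For semialgebraic data, no restriction on the dimensions is needed.

**Theorem 3.3** If the following conditions hold:

(i) (P) satisfies (A);

(ii) $C$, $S$ and $f$ are semialgebraic;

then $T(f,S)$ is finite. In particular, $(\mathrm P_t)$ is LP well-posed for all sufficiently small $t>0$.

*Proof* The set of critical parameters is semialgebraic by the Tarski–Seidenberg theorem. If it is infinite, it contains an interval. Critical triples can be chosen semialgebraically on that interval, and a semialgebraic map of one variable is $C^1$ outside a finite set (see [4]).

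Take $x_t=(a_t+b_t)/2$. On some nondegenerate compact subinterval, $\lambda_t$ and $f(x_t)$ are Lipschitz in $t$, and $\delta_t\ge c>0$. Adding (1) to its counterpart with $t$ and $t'$ interchanged, we get
$$c\,|t-t'|\le\langle\lambda_{t'}-\lambda_t,f(x_t)-f(x_{t'})\rangle=O(|t-t'|^2),$$
which is impossible. □

This theorem applies, for instance, to Example 2.1. The next example shows that convexity cannot be weakened to quasiconvexity in any of the three theorems above.

*Example 3.1* Let $C=\mathbb R^2_+$, $e=(1,1)$, $\xi=e/2$, $S=[-1,1]$ and $f(x)=(x,-x^3)$. Both components are monotone, hence quasiconvex. Also $\operatorname{Eff}(f,S)=S$, so (P) is LP well-posed.

For $0<t<1$, the first component of $f_t$ is strictly increasing on $S$. The second is $(1+t/2)(3x_0^2x-x^3)$, where $x_0=\sqrt{t/(6+3t)}<1/3$. Therefore
$$\operatorname{Eff}(f_t,S)=[-1,-x_0]\,\cup\,]2x_0,1],$$
and $(\mathrm P_t)$ is not LP well-posed for any $t\in]0,1[$.

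## 4 Characterization of the exceptional sets

In this section, we prove the converse of Theorem 3.2. It is not enough to produce critical parameters, since the inefficient endpoint of a critical triple must also be a limit of efficient points.

For a convex function $\phi:\mathbb R^{k+1}\to\mathbb R$ and a convex body $Q\subseteq\mathbb R^{k+1}$, define
$$\mathcal E(\phi,Q):=\{x:\phi(x)-\phi(u)<\sigma_Q(x-u)\text{ for all }u\ne x\}.$$
We call $\phi$ *admissible* if it is convex, has a Lipschitz gradient, and satisfies $\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Points of $\mathbb R^{k+1}$ are written as $g=(w,z)\in\mathbb R^k\times\mathbb R$, and $\pi g:=w$.

**Lemma 4.1** Let $k\ge1$, let $\gamma:\mathbb R^{k+1}\to\mathbb R$ be convex and Lipschitz, and let $G$ be a countable union of nonempty bounded sets $G_j\subseteq\mathbb R^{k+1}$. If the following conditions hold:

(i) for each $j$, there is $M_j>0$ such that $0<|\gamma(g)-\gamma(g')|\le M_j\|\pi g-\pi g'\|^2$ for all distinct $g,g'\in G_j$;

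(ii) for each $(w,z)\in G$, there is $z_0<z$ with $\gamma(w,z_0)<\gamma(w,z)$;

then there is an admissible $\phi$ with the following property. Whenever a convex body $Q$ coincides with $\{\gamma\le\gamma(g)\}$ in a neighbourhood of some $g\in G$, the set $\mathcal E(\phi,Q)$ is not closed.

*Proof* *Step 1: auxiliary functions.* Put
$$\theta_j(w):=\sup_{g\in G_j}\big\{\gamma(g)-M_j\|w-\pi g\|^2\big\}.$$
The function $\theta_j+M_j\|\cdot\|^2$ is a finite supremum of affine functions, so it is convex and $\theta_j$ is continuous. By (i), $\theta_j(\pi g)=\gamma(g)$ for $g\in G_j$.

Each local minimum value of $\theta_j$ is its infimum over a ball with rational center and radius, so there are only countably many such values. Since $\gamma$ is injective on $G_j$, only countably many $g\in G_j$ project to a local minimizer of $\theta_j$. Add each of these points to the family $\{G_j\}$ as a singleton, with constant $1$. The function associated with $\{g\}$ is $\gamma(g)-\|\cdot-\pi g\|^2$, which has no local minimizer. We may therefore assume that

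(∗) every $g\in G$ lies in some $G_j$ such that $\pi g$ is not a local minimizer of $\theta_j$.

*Step 2: definition of $\phi$.* The functions
$$h_j(g):=\max\{\gamma(g),\theta_j(\pi g)\}+M_j\|\pi g\|^2$$
are convex, and $|h_j(g)|\le R_j(1+\|g\|^2)$ for some $R_j>0$. Set $\varepsilon_j=2^{-j}/R_j$ and
$$\psi(g):=\|g\|^2+\sum_j\varepsilon_jh_j(g).$$
Then $\psi$ is finite and strongly convex. Its conjugate $\phi:=\psi^*$ is admissible, and $x\in\partial\psi(g)$ holds exactly when $g=\nabla\phi(x)$ (see [20, Chaps. 11 and 12]).

*Step 3: points of $\mathcal E(\phi,Q)$.* Let $Q$ and $g=(w,z)$ be as in the statement, and put $s=\gamma(g)$. Choose $j$ by (∗), and drop the index from $\theta_j,h_j,M_j,\varepsilon_j$. There are $w_n\to w$ with $\theta(w_n)<s$, and $\theta(w_n)\to s$ by continuity.

By (ii) and convexity, $\gamma(w,z-\zeta)<s<\gamma(w,z+\zeta)$ for all small $\zeta>0$. For each such $\zeta$ and all large $n$, it follows that
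$$\gamma(w_n,z-\zeta)<\theta(w_n)<\gamma(w_n,z+\zeta).$$
By the intermediate value theorem, after passing to a subsequence, there are $g_n=(w_n,z_n)\to g$ with $\gamma(g_n)=\theta(w_n)<s$. In particular, $g_n\in\operatorname{int}Q$ for large $n$.

The function $\chi:=\psi-\varepsilon h$ is finite and convex. Choose $c_n\in\partial\chi(g_n)$ and $\nu_n\in\partial\gamma(g_n)$. Since $h\ge\gamma+M\|\pi(\cdot)\|^2$, with equality at $g_n$, we have
$$x_n:=c_n+\varepsilon\nu_n+2\varepsilon M(w_n,0)\in\partial\psi(g_n).$$
For large $n$ and all $u\ne x_n$,
$$\phi(x_n)-\phi(u)\le\langle g_n,x_n-u\rangle<\sigma_Q(x_n-u).$$
Hence $x_n\in\mathcal E(\phi,Q)$.

*Step 4: the limit.* Subdifferentials of finite convex functions are locally bounded and have closed graphs. Along a subsequence, therefore, $c_n\to c\in\partial\chi(g)$ and $\nu_n\to\nu\in\partial\gamma(g)$. Thus
$$x_n\to b:=c+\varepsilon\nu+2\varepsilon M(w,0)\in\partial\psi(g).$$
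By the definition of $\theta$,
$$h(g')\ge s+2M\langle w,\pi g'\rangle-M\|w\|^2\qquad\text{for all }g',$$
with equality at $g'=g$. Hence $2M(w,0)\in\partial h(g)$, and $a:=b-\varepsilon\nu$ also belongs to $\partial\psi(g)$.

By (ii), $\nu\ne0$, so $a\ne b$. We have $\langle\nu,q-g\rangle\le\gamma(q)-s\le0$ for all $q\in Q$ near $g$. By the convexity of $Q$, it follows that $\sigma_Q(\nu)=\langle g,\nu\rangle$. Since $\nabla\phi(a)=\nabla\phi(b)=g$, we get
$$\phi(b)-\phi(a)=\langle g,b-a\rangle=\sigma_Q(b-a).$$
Thus $b\notin\mathcal E(\phi,Q)$, and this set is not closed. □

We next realize the sets $\mathcal E(\phi,Q)$ as efficient sets. Let $1\le k\le\kappa$, and choose an injective linear map $A:\mathbb R^{k+1}\to\mathbb R^p$ with range in $\xi^\perp$. Put $Q_0:=-A^{\mathsf T}B$.

We have $A^{\mathsf T}\xi=0$ and $\mathbb R^p=e^\perp\oplus\mathbb R\xi$, so $A^{\mathsf T}$ maps $e^\perp$ onto $\mathbb R^{k+1}$. Since $B-\xi$ is a neighbourhood of $0$ in $e^\perp$, the set $Q_0$ is a convex body with $0$ in its interior.

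**Lemma 4.2** Let $\phi$ be admissible, let $S=\mathbb R^m=\mathbb R^{k+1}\times\mathbb R^{m-k-1}$, and let
$$f(x,x'):=Ax+\big(\phi(x)+\|x'\|^2\big)e .$$
Then (P) satisfies (A), and $f$ has a Lipschitz derivative. Moreover, for every $\eta\in C^*$,
$$\operatorname{Eff}\big(f+\langle\eta,f\rangle e,S\big)=\mathcal E(\phi,Q_\eta)\times\{0\},\qquad Q_\eta:=\frac{Q_0-A^{\mathsf T}\eta}{1+\langle\eta,e\rangle}.$$

*Proof* Clearly $f$ is $C$-convex with a Lipschitz derivative. Put $F=f+\langle\eta,f\rangle e$. For $x'\ne0$, we have $F(x,x')-F(x,0)\in\operatorname{int}C$, so only points with $x'=0$ need to be considered. The map $F(\cdot,0)$ is injective, because $e$ is not in the range of $A$.

The relation $F(u,0)\le F(x,0)$ means that
$$(1+\langle\eta,e\rangle)\big(\phi(x)-\phi(u)\big)+\langle A^{\mathsf T}(\ell+\eta),x-u\rangle\ge0\qquad\text{for all }\ell\in B .$$
This is the inequality $\phi(x)-\phi(u)\ge\sigma_{Q_\eta}(x-u)$, which proves the formula.

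Finally, $\mathcal E(\phi,Q_0)$ contains the minimizers of $\phi$. Taking $u=0$ and using the growth of $\phi$, we see that it is bounded. □

**Theorem 4.1** If $\kappa\ge1$ and $E\subseteq[0,\infty[$ belongs to $\mathcal N_\kappa$, then there is a problem (P) such that

(i) (P) satisfies (A), $S=\mathbb R^m$, and $f$ has a Lipschitz derivative;

(ii) $(\mathrm P_t)$ is not LP well-posed for any $t\in E$.

*Proof* We may assume that $E$ is nonempty. Take $k=\kappa$, and let $\gamma$ be the Minkowski functional of $Q_0$. Write $E$ as a countable union of nonempty sets $E_j$ with quadratic charts $w_j$. Each $E_j$ is bounded, so there is $\rho_j>0$ such that
$$\gamma(\rho_jw_j(t),0)<\frac1{1+t}\qquad\text{for all }t\in E_j .$$
For $t\in E_j$, choose $z_j(t)>0$ so that $g_j(t):=(\rho_jw_j(t),z_j(t))$ satisfies $\gamma(g_j(t))=1/(1+t)$.

The sets $G_j:=g_j(E_j)$ lie in $Q_0$ and satisfy condition (ii) of Lemma 4.1 with $z_0=0$. They also satisfy condition (i), since for distinct $t,t'\in E_j$,
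$$0<\Big|\frac1{1+t}-\frac1{1+t'}\Big|\le|t-t'|\le\rho_j^{-2}\|\pi g_j(t)-\pi g_j(t')\|^2 .$$

Let $\phi$ be given by Lemma 4.1 and $f$ by Lemma 4.2. For $\eta=t\xi$, we have $Q_\eta=\{\gamma\le1/(1+t)\}$. Hence $\operatorname{Eff}(f_t,S)$ is not closed for any $t\in E$. □

Combining Theorems 3.2 and 4.1 gives the announced characterization. It does not depend on $C$, $e$ or $\xi$.

**Theorem 4.2** Let $\kappa\ge1$ and $E\subseteq]0,\infty[$. Then $E\subseteq T(f,S)$ for some problem satisfying (A) if and only if $E\in\mathcal N_\kappa$.

By Lemma 2.4, the exceptional set can thus have Hausdorff dimension $\kappa/2$ when $\kappa\in\{1,2\}$. The bounds in Corollary 3.1 are therefore sharp.

**Corollary 4.1** For fixed $m,p,C,e$ and $\xi$, the following statements are equivalent:

(i) $p\le4$ or $m\le3$;

(ii) for every problem satisfying (A), $(\mathrm P_t)$ is LP well-posed for almost every $t>0$;

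(iii) for every problem satisfying (A), $(\mathrm P_t)$ is LP well-posed for at least one $t\ge0$.

*Proof* Corollary 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then $\kappa\ge3$, and $[0,\infty[\,\in\mathcal N_\kappa$ by Lemma 2.4. Theorem 4.1 then shows that (iii) fails. □

*Remark 4.1* Compactness of the feasible set does not help. By the proof of Lemma 2.1, for each $x\in S$ there is $u\in\operatorname{Eff}(f_t,S)$ with $f_t(u)\le f_t(x)$. Hence, in Theorem 4.1, replacing $\mathbb R^m$ by a closed ball containing $\operatorname{Eff}(f,\mathbb R^m)$ leaves all the efficient sets unchanged.

## 5 Varying the weights and the direction

When $\kappa\ge3$, one may try to restore LP well-posedness by varying $\xi$ or $e$ as well as $t$. These two possibilities behave differently. We first show that varying the weights may be useless.

**Theorem 5.1** If the following conditions hold:

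(i) $C$ is polyhedral;

(ii) $p\ge5$ and $m\ge4$;

then, for each fixed $e\in\operatorname{int}C$, there is a problem satisfying (A), with $S=\mathbb R^m$, such that the minimization of $f+\langle\eta,f\rangle e$ on $S$ is not LP well-posed for any $\eta\in C^*$.

*Proof* Take $k=3$. The body $Q_0$ is a polytope in $\mathbb R^4$. After composing $A$ with an orthogonal map, we may assume that $Q_0$ has a facet with outer normal $(0,0,0,1)$. Every $Q_\eta$ then has such a facet.

Put $\gamma(w,z)=z$. By Lemma 2.4, there is a quadratic chart $\omega$ of $[0,1]$ in $\mathbb R^3$. Let the sets $G_j$ be the translates of $\{(\omega(z),z):z\in[0,1]\}$ by the vectors of $\mathbb Q^4$. They satisfy the conditions of Lemma 4.1, and their union $G$ contains a dense subset of every hyperplane $\{z=s\}$.

Consequently, for every $\eta\in C^*$, the above facet of $Q_\eta$ has a point $g\in G$ in its relative interior. Near $g$, the body $Q_\eta$ coincides with $\{\gamma\le\gamma(g)\}$. Lemmas 4.1 and 4.2 give a single $f$ for which all the corresponding efficient sets are nonclosed. □

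In particular, there are five coercive convex functions $f_1,\dots,f_5$ on $\mathbb R^4$, with Lipschitz gradients, such that the Pareto set of the criteria $f_i+\sum_j\eta_jf_j$ is nonclosed for every $\eta\in\mathbb R^5_+$.

To treat the direction, we use the following theorem of Ewald, Larman and Rogers.

**Lemma 5.1** [5] Let $K$ be a convex body in $\mathbb R^p$, where $p\ge2$. The unit vectors parallel to nondegenerate segments in the boundary of $K$ form a set of $\sigma$-finite $\mathcal H^{p-2}$-measure.

For fixed $\xi$, the possible directions $e$ form the relative interior of the $(p-1)$-dimensional compact convex set $\Theta:=\{c\in C:\langle\xi,c\rangle=1\}$.

**Theorem 5.2** Let $p\ge2$, let (P) satisfy (A), and fix $\xi\in\operatorname{int}C^*$ and $t>0$. Then $(\mathrm P_t)$ is LP well-posed for all $e\in\operatorname{ri}\Theta$ outside a set of $\sigma$-finite $\mathcal H^{p-2}$-measure, and hence for almost every $e\in\operatorname{ri}\Theta$.

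*Proof* Suppose that $(\mathrm P_t)$ is not LP well-posed for the direction $e$, and take a critical triple $(\ell,a,b)$. Put
$$\hat d=\frac d{\langle\xi,d\rangle},\qquad c=\frac{\hat d+te}{1+t}.$$
Then $c\in\Theta$ and $(1+t)\langle\ell,c\rangle=\langle\lambda,\hat d\rangle=0$. Thus $c$ minimizes $\ell$ on $\Theta$.

Choose $y,y'\in[f(a),f(b)]$ so that $r=\langle\xi,y\rangle$ and $r'=\langle\xi,y'\rangle$ are rational and $r<r'$. Both points minimize $\lambda=\ell+t\xi$ on $f(S)+C$. Hence they minimize $\ell$ on the compact convex sections $Y_r$ and $Y_{r'}$ of Lemma 2.1, respectively.

Set $\beta=(1+t)(r'-r)$ and
$$K_{r,r'}:=\operatorname{conv}\big(Y_{r'}\cup(Y_r+\beta\Theta)\big).$$
The two sets in this union lie in distinct level hyperplanes of $\xi$, and the second has dimension $p-1$. So $K_{r,r'}$ is a convex body, and it does not depend on $e$.

The point $y'':=y+\beta c$ minimizes $\ell$ on $Y_r+\beta\Theta$. Since $y'-y=(r'-r)\hat d$, we have
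$$y''-y'=t(r'-r)e .$$
The functional $\ell-\xi$ vanishes at $e$, and it is nonzero because its value at $c$ is $-1$. It attains its minima over the two sets in the union at $y'$ and $y''$, with equal values. Therefore the segment $[y',y'']$, which is parallel to $e$, lies in the boundary of $K_{r,r'}$.

There are countably many bodies $K_{r,r'}$, and the map $e\mapsto e/\|e\|$ is bi-Lipschitz on $\Theta$. The conclusion follows from Lemma 5.1. □

*Remark 5.1* Given any sequence of positive parameters $t_n\to0$, almost every direction $e$ makes all the problems $(\mathrm P_{t_n})$ LP well-posed simultaneously. For $C=\mathbb R^p_+$ and equal weights, it is therefore enough to let the coefficient of $f_1+\dots+f_p$ vary generically from one criterion to another.

## 6 Conclusions

We have determined when augmentation makes a convex vector problem with a nonempty bounded efficient set LP well-posed. For any closed, convex, pointed ordering cone with nonempty interior, the possible exceptional sets are as follows.

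| $\kappa=\min\{m-1,p-2\}$ | Exceptional set $T(f,S)$ |
|---|---|
| $\kappa\le0$ | always empty |
| $\kappa=1$ | zero $\mathcal H^{1/2}$-measure; dimension $1/2$ occurs |
| $\kappa=2$ | zero Lebesgue measure; dimension $1$ occurs |
| $\kappa\ge3$ | can be all of $]0,\infty[$ |

In all dimensions, semialgebraic data give a finite exceptional set, and for each fixed $t>0$ almost every direction gives an LP well-posed problem.

Two questions remain open here. Our counterexamples have Lipschitz derivatives, and we have not determined how much additional smoothness of an unconstrained problem excludes them. Also, Theorem 4.2 describes exceptional sets up to inclusion, and it would be of interest to know which members of $\mathcal N_\kappa$ are equal to some $T(f,S)$.
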